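# A Short Proof of the Iterated Laplacian Limit, with Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Belkin (2011, Theorem 4) state that on a closed $d$-dimensional submanifold, with bandwidth $t_n=n^{-1/(d+2+\alpha)}$, the rescaled regularizer $f^TL^mf$ converges in probability to $\int f\Delta^mf$ for every $f\in C^{2m}$. The statement needs a correction: for nonconstant $f$, it holds if and only if $m<d/2+3+\alpha$.

We give a short, self-contained proof of convergence throughout this range. Treating $\sqrt t$ as one more variable of the function reduces the proof to a second order Taylor formula, a variance bound, a degree bound and an induction by the triangle inequality. A separate argument disproves all the remaining cases.

## 1 Introduction

Powers of the graph Laplacian $L$ serve in semi-supervised learning as substitutes for higher order Sobolev semi-norms. The justification given by Zhou and Belkin (2011) is the limit

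$$\frac1n\Big(\frac1{nt_n^{d/2+1}}\Big)^m f^TL^mf\ \xrightarrow{p}\ I_m(f):=\int_\Omega f\,\Delta^mf\,dx \tag{1}$$

for $f\in C^{2m}$, $t_n=n^{-1/(d+2+\alpha)}$ and $\alpha>0$. Their argument has a gap, described in Section 1.2.

Rigorous results on powers of $L$ came later, in related settings. García Trillos et al. (2022) prove consistency on the flat torus by tracking higher order errors in the pointwise expansion of $L$. Weihs and Thorpe (2023) estimate the quadratic form by telescoping sums. Green et al. (2021) expand the matrix product and obtain upper bounds, for all orders on flat domains and for $m\le3$ on manifolds. The length scale $n^{-1/(d+2m-2)}$, which we show to be critical, already occurs in their work. Closest in method are Rosa and Rousseau (2024). They approximate Hölder functions of any order on a manifold by comparing the random walk Laplacian with a deterministic nonlocal operator that acts like a second order differential operator.

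We borrow that comparison and shorten the iteration in two ways. First, we work with functions that are jointly smooth in $(\sqrt t,x)$, a viewpoint taken from heat kernel asymptotics (Melrose, 1993). The nonlocal operator preserves this class at the cost of two derivatives, so nothing is expanded beyond second order. Second, we compare semi-norms directly, so $L^m$ is never expanded either.

The whole convergence proof consists of Lemmas 1 and 2 and Theorem 3, and it quotes no result on graph Laplacians. Section 4 shows that the cases it omits are false. We know of no earlier complete proof of (1) in this setting, or of the converse.

### 1.1 Problem Setup

Let $\Omega\subset\mathbb R^N$ be a smooth compact connected submanifold without boundary, of dimension $d\ge1$ and volume one, and let $\Delta=-\operatorname{div}\nabla$. The points $x_1,\dots,x_n$ are independent and uniform on $\Omega$. We write $\epsilon=\sqrt{t_n}$ and set

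$$K_\epsilon(x,y)=(4\pi\epsilon^2)^{-d/2}e^{-\|x-y\|^2/4\epsilon^2},\qquad w_{ij}=\epsilon^dK_\epsilon(x_i,x_j)\le1 .$$

As usual, $D_{ii}=\sum_jw_{ij}$ and $L=D-W$. This normalization of the Gaussian makes the constant in (1) equal to one. For the weights $e^{-\|x_i-x_j\|^2/t}$, apply our results with $t/4$: the limit is multiplied by $(\pi^{d/2}/4)^m$ and the bandwidth conditions are unchanged.

For $u,v\in\mathbb R^n$ and integers $m\ge0$, put

$$A=\frac{L}{n\epsilon^{d+2}},\qquad \langle u,v\rangle=\frac{u^Tv}{n},\qquad |v|_m=\langle v,A^mv\rangle^{1/2},\qquad \delta_m=\big(n\epsilon^{d+2m-2}\big)^{-1/2}.$$

Since $A$ is symmetric and positive semi-definite, $|\cdot|_m$ is a semi-norm. The left side of (1) is $|f|_m^2$. We allow any bandwidth sequence with

$$\epsilon\to0,\qquad \delta_2\to0, \tag{2}$$

and assume (2) throughout. The choice $t_n=n^{-1/(d+2+\alpha)}$ satisfies (2) for every $\alpha>0$, because it gives

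$$\delta_m^2=t_n^{\,d/2+3+\alpha-m}. \tag{3}$$

Positive constants $c,C$ are independent of $n$ and $\epsilon$. We write $X_n=O_p(a_n)$ if $X_n/a_n$ is bounded in probability, and $X_n=o_p(a_n)$ if it tends to zero in probability.

### 1.2 Problem at Higher Orders

The pointwise theorem of Belkin and Niyogi (2008) gives $Af\to\Delta f$ for a fixed smooth $f$. The original argument for (1) applies it again to $Af$. However, $Af$ depends on the bandwidth and on the sample. Each further factor $A$ can magnify an error by $\epsilon^{-2}$, so knowing that the error tends to zero is not enough.

The error has two parts. The deterministic part is smooth and can be carried along with the function. The random part is in fact magnified, and this limits the order $m$.

## 2 One Application of the Laplacian

Consider functions $g$ on $\mathbb R\times\Omega$, and write $g_\epsilon=g(\epsilon,\cdot)$. A function on $\Omega$ is regarded as constant in $\epsilon$. For $\epsilon\ne0$, define

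$$h(x,y)=\epsilon^{-2}K_\epsilon(x,y)\big(g_\epsilon(x)-g_\epsilon(y)\big),\qquad Tg(\epsilon,x)=\int_\Omega h(x,y)\,dy .$$

As a vector, $g$ means $(g_\epsilon(x_i))_{i\le n}$ with $\epsilon=\sqrt{t_n}$. Thus $(Ag)_i=\frac1n\sum_jh(x_i,x_j)$.

### 2.1 Averaged Laplacian

**Lemma 1.** *If $g\in C^r(\mathbb R\times\Omega)$ with $r\ge2$, then $Tg$ extends to a function in $C^{r-2}(\mathbb R\times\Omega)$, and $(Tg)_0=\Delta g_0$.*

*Proof.* Let $F=\epsilon^2Tg$, with $F(0,x)=0$. It suffices to show that

$$F\in C^r\qquad\text{and}\qquad \lim_{\epsilon\to0}\epsilon^{-2}F(\epsilon,x)=\Delta g_0(x)\ \text{ for each }x. \tag{4}$$

Indeed, $F$ and $\partial_\epsilon F$ then vanish at $\epsilon=0$, so $Tg(\epsilon,x)=\int_0^1(1-s)(\partial_\epsilon^2F)(s\epsilon,x)\,ds$, which is $C^{r-2}$.

Fix $x_0\in\Omega$. After a rigid motion, $\Omega$ has a chart $\phi(a)=(a,\psi(a))$ around $x_0=\phi(0)$, where $\psi$ is smooth and compactly supported on $\mathbb R^d$ and $\psi'(0)=0$. The metric in this chart is $I+\psi'^T\psi'=I+O(\|a\|^2)$. Hence $\Delta=-\sum_i\partial_{a_i}^2$ at $x_0$.

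Take a smooth cutoff $\chi$ supported in the chart and equal to one near $x_0$. Split the integral defining $F$ by $\chi(y)$ and $1-\chi(y)$. For $x$ near $x_0$, the second part involves only $\|x-y\|\ge c$. There $K_\epsilon$ extends smoothly to $\epsilon=0$ and vanishes to infinite order, so this part is $C^r$ and $o(\epsilon^2)$.

In the first part, substitute $x=\phi(a)$ and $y=\phi(a+\epsilon u)$. It becomes

$$\mathbb E\Big[\big(G(\epsilon,a)-G(\epsilon,a+\epsilon u)\big)\,\rho(a+\epsilon u)\,e^{-\|q\|^2/4}\Big],\qquad q=\int_0^1\psi'(a+s\epsilon u)\,u\,ds, \tag{5}$$

where $u\sim\mathcal N(0,2I_d)$. Here $\rho=(\chi\circ\phi)\sqrt{\det(I+\psi'^T\psi')}$, and $G$ is $g(\epsilon,\phi(a))$ times a cutoff in $a$ equal to one on the support of $\rho$. Both are extended by zero outside the chart. The integrand is $C^r$ in $(\epsilon,a)$, including at $\epsilon=0$. Its derivatives up to order $r$ are bounded, locally uniformly, by a polynomial in $\|u\|$. Differentiating under the expectation gives $F\in C^r$.

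Now take $a=0$. Then $\|q\|\le C|\epsilon|\|u\|^2$, and so

$$\rho(\epsilon u)e^{-\|q\|^2/4}=1+O\big(\epsilon^2(\|u\|^2+\|u\|^4)\big). \tag{6}$$

The difference of values of $G$ is $O(|\epsilon|\|u\|)$, so replacing this weight by $1$ changes (5) by $O(|\epsilon|^3)$. Since $\mathbb Eu=0$ and $\mathbb Euu^T=2I$, Taylor's formula in $a$ and dominated convergence give

$$\epsilon^{-2}\,\mathbb E\big[G(\epsilon,0)-G(\epsilon,\epsilon u)\big]\to-\sum_i\partial_{a_i}^2G(0,0)=\Delta g_0(x_0).$$

This proves (4). ∎

The same splitting bounds $\int K_\epsilon(x,y)\,dy$ by $\max\rho+C$ for $x$ near $x_0$. By compactness,

$$\int_\Omega K_\epsilon(x,y)\,dy\le C\qquad(x\in\Omega,\ 0<\epsilon\le1). \tag{7}$$

### 2.2 Sampling Error

**Lemma 2.** *Let $g\in C^2(\mathbb R\times\Omega)$ and $\xi=Ag-Tg\in\mathbb R^n$. Then $|\xi|_k=O_p(\delta_{k+2})$ for every integer $k\ge0$.*

*Proof.* Given $x_i$, the $n-1$ terms $h(x_i,x_j)$ with $j\ne i$ are independent with mean $Tg(\epsilon,x_i)$, while $h(x_i,x_i)=0$. Therefore

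$$\mathbb E[\xi_i^2\mid x_i]=\frac{(n-1)\operatorname{Var}_y h(x_i,y)+Tg(\epsilon,x_i)^2}{n^2}\le\frac1n\int_\Omega h(x_i,y)^2dy\le\frac{C}{n\epsilon^{d+2}} .$$

The last step uses $|g_\epsilon(x)-g_\epsilon(y)|\le C\|x-y\|$, the bound $K_\epsilon(x,y)\|x-y\|^2\le C\epsilon^{2-d}$, and (7). Thus $|\xi|_0=O_p(\delta_2)$.

Since $|\xi|_k\le\|A\|^{k/2}|\xi|_0$ and $\delta_{k+2}=\epsilon^{-k}\delta_2$, it remains to show that the operator norm $\|A\|$ is $O_p(\epsilon^{-2})$. Row sums give $\|L\|\le2\max_iD_{ii}$. Conditioning on $x_i$, and using (7) and $e^w\le1+2w$ on $[0,1]$, gives $\mathbb Ee^{D_{ii}}\le e^{1+Cn\epsilon^d}$. By Jensen's inequality,

$$\mathbb E\max_iD_{ii}\le\log\sum_i\mathbb Ee^{D_{ii}}\le\log n+1+Cn\epsilon^d .$$

This is $O(n\epsilon^d)$, because (2) implies $n\epsilon^d\ge n^{2/(d+2)}$ for large $n$. Markov's inequality finishes the proof. ∎

## 3 Limit Analysis by Induction

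### 3.1 Uniform Density

**Theorem 3.** *Assume (2). For every integer $m\ge0$ and every $g\in C^{2m}(\mathbb R\times\Omega)$,*

$$|g|_m=\sqrt{I_m(g_0)}+o_p(1)+O_p(\delta_m). \tag{8}$$

*In particular, (1) holds for every $f\in C^{2m}(\Omega)$ whenever $nt_n^{d/2+m-1}\to\infty$. For $t_n=n^{-1/(d+2+\alpha)}$, this condition is $m<d/2+3+\alpha$.*

*Proof.* Green's identity gives $I_m\ge0$, and $I_{m-2}(\Delta g_0)=I_m(g_0)$ for $m\ge2$.

For $m=0$, (8) follows from the law of large numbers, since $g_\epsilon\to g_0$ uniformly.

For $m=1$, write $|g|_1^2=\langle g,Tg\rangle+\langle g,\xi\rangle$. By Lemma 1, $g_\epsilon\,(Tg)_\epsilon\to g_0\Delta g_0$ uniformly, so the first term tends to $I_1(g_0)$ by the law of large numbers. The second is $O_p(\delta_2)=o_p(1)$ by Lemma 2.

For $m\ge2$, the symmetry of $A$, the triangle inequality and Lemma 2 give

$$|g|_m=|Ag|_{m-2}=|Tg+\xi|_{m-2}=|Tg|_{m-2}+O_p(\delta_m).$$

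By Lemma 1, the induction hypothesis applies to $Tg$ and yields

$$|Tg|_{m-2}=\sqrt{I_{m-2}(\Delta g_0)}+o_p(1)+O_p(\delta_{m-2}).$$

Since $\delta_{m-2}=\epsilon^2\delta_m$, this proves (8). The remaining claims follow by taking $g=f$ and using (3). ∎

### 3.2 Nonuniform Density

Suppose that the sample has a smooth positive density $p$, and replace $dy$ by $p(y)\,dy$ in the definition of $T$. In Lemma 1, $\rho$ gains the factor $p\circ\phi$, and the leading term $1$ in (6) becomes $p(x_0)+\epsilon\nabla p(x_0)\cdot u$. The same Taylor step gives $(Tg)_0=\Delta_pg_0$, where

$$\Delta_pf=p\,\Delta f-2\nabla p\cdot\nabla f=-p^{-1}\operatorname{div}(p^2\nabla f).$$

This operator is symmetric and nonnegative in $L^2(p\,dx)$. The proofs of Lemma 2 and Theorem 3 therefore carry over, with $\int f\,(\Delta_p^mf)\,p\,dx$ in place of $I_m(f)$.

## 4 Sampling Noise and the Critical Order

We return to the uniform density and show that the bandwidth condition in Theorem 3 is necessary. The first step shows that the sampling error oscillates between nearby points.

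**Lemma 4.** *Let $f\in C^2(\Omega)$ be nonconstant and $\xi=Af-Tf$. For every $\beta>0$ there is $c>0$ such that $\mathbb P(|\xi|_1\ge c\delta_3)\ge1-\beta$ for all large $n$.*

*Proof.* Call $(x,x')$ *good* if $\|x-x'\|\le\epsilon$ and $|f(x)-f(x')|\ge b\epsilon$. Near a point where $\nabla f\ne0$, choose bi-Lipschitz coordinates whose first coordinate is $f$. If $b>0$ is small enough, all pairs with coordinates $a$ and $a+v$, where $\|v\|\le2b\epsilon$ and $v_1\ge b\epsilon$, are good. Fix such a $b$. A random pair is then good with probability $\gamma\ge c\epsilon^d$.

Let $M$ count the good ordered pairs $(x_i,x_j)$. Each ordered pair shares an index with at most $4n$ ordered pairs, so

$$\mathbb EM=n(n-1)\gamma,\qquad\operatorname{Var}M\le4n^3\gamma .$$

Since $n\gamma\to\infty$, we have $M/\mathbb EM\to1$ in probability.

Condition on $(x_i,x_j)=(x,x')$, a good pair. Then $n(\xi_i-\xi_j)$ is a constant plus a sum of $n-2$ independent copies of

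$$Z=h(x,y)-h(x',y),\qquad y\text{ uniform on }\Omega .$$

We have $|Z|\le C\epsilon^{-d-1}$, and $|\mathbb EZ|\le C$ by Lemma 1. Let $\Lambda$ be a Lipschitz constant of $f$. If $\|y-x\|\le\theta\epsilon$ with $\theta>0$ small, then

$$|Z|\ge|h(x',y)|-|h(x,y)|\ge(4\pi)^{-d/2}\epsilon^{-d-1}\big(e^{-1}(b-\Lambda\theta)-\Lambda\theta\big).$$

Fix $\theta\le1$ so that the last factor is positive. These $y$ fill a volume of at least $c\epsilon^d$. Hence $\operatorname{Var}Z\ge c\epsilon^{-d-2}$ for large $n$, uniformly over good pairs.

The Berry–Esseen theorem (Feller, 1971, Section XVI.5) says that the distribution function of a standardized sum of $k$ independent copies of $Z$ differs from the standard normal one by at most $C\,\mathbb E|Z-\mathbb EZ|^3/(\sqrt k\,(\operatorname{Var}Z)^{3/2})$. The unstandardized sum therefore lies in any given interval $J$ with probability at most $C(|J|+\sup|Z|)/\sqrt{k\operatorname{Var}Z}$. For $k=n-2$, the denominator is at least $cn\delta_2$. So for each $\eta>0$,

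$$\mathbb P\big(|\xi_i-\xi_j|\le\eta\delta_2\ \big|\ x_i=x,\ x_j=x'\big)\le C\eta+C(n\epsilon^d)^{-1/2}=C\eta+o(1).$$

By Markov's inequality, with probability at least $1-4C\eta-o(1)$, at most $\mathbb EM/4$ good pairs have $|\xi_i-\xi_j|\le\eta\delta_2$. Also $M\ge\frac34\mathbb EM$ with probability tending to one. On both events together, at least $\mathbb EM/2\ge cn^2\epsilon^d$ pairs have $w_{ij}\ge c$ and $|\xi_i-\xi_j|>\eta\delta_2$. Then

$$|\xi|_1^2=\frac1{2n^2\epsilon^{d+2}}\sum_{i,j}w_{ij}(\xi_i-\xi_j)^2\ge c\,\eta^2\epsilon^{-2}\delta_2^2=c\,\eta^2\delta_3^2 .$$

Choose $\eta$ with $4C\eta<\beta$. ∎

**Theorem 5.** *Assume (2). Let $f\in C^{2m}(\Omega)$ be nonconstant, and suppose that $\delta_m$ is bounded away from zero along a subsequence. For every $\beta>0$ there is $c>0$ such that, for all large $n$ in that subsequence,*

$$\mathbb P\big(|f|_m^2\ge I_m(f)+c\,\delta_m^2\big)\ge1-\beta .$$

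*In particular, for $t_n=n^{-1/(d+2+\alpha)}$, the limit (1) fails whenever $m\ge d/2+3+\alpha$. If $m>d/2+3+\alpha$, the left side of (1) tends to infinity in probability.*

*Proof.* We work along the subsequence. By (2), $m\ge3$. Expanding $|f|_m^2=|Tf+\xi|_{m-2}^2$ gives

$$|f|_m^2=|Tf|_{m-2}^2+2\langle\xi,A^{m-2}Tf\rangle+|\xi|_{m-2}^2 .$$

Since $Tf\in C^{2m-2}$, Theorem 3 applies to it at orders $m-2$ and $m-1$. As $\delta_m$ is bounded below, it gives

$$|Tf|_{m-2}^2=I_m(f)+o_p(\delta_m^2),\qquad |Tf|_{m-1}=O_p(\delta_m).$$

By the Cauchy–Schwarz inequality and Lemma 2,

$$|\langle\xi,A^{m-2}Tf\rangle|\le|\xi|_{m-3}\,|Tf|_{m-1}=O_p(\delta_{m-1}\delta_m)=o_p(\delta_m^2).$$

Therefore

$$|f|_m^2=I_m(f)+|\xi|_{m-2}^2+o_p(\delta_m^2). \tag{9}$$

By Lemmas 2 and 4, for suitable constants and large $n$, both $|\xi|_0\le C\delta_2$ and $|\xi|_1\ge c\delta_3$ hold with probability at least $1-\beta/2$. On this event, Jensen's inequality for $\lambda\mapsto\lambda^{m-2}$, applied in an eigenbasis of $A$, gives

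$$|\xi|_{m-2}\ge\frac{|\xi|_1^{\,m-2}}{|\xi|_0^{\,m-3}}\ge c\,\frac{\delta_3^{\,m-2}}{\delta_2^{\,m-3}}=c\,\delta_m .$$

Together with (9), this proves the first claim. The others follow from (3). ∎

For example, take a circle of length one, $\alpha=1$ and $m=5$. For every smooth nonconstant $f$, the left side of (1) grows in probability at least as fast as $n^{1/8}$.

## 5 Discussion

For constant $f$ and $m\geq1$, both sides of (1) vanish. For nonconstant $f$, Theorems 3 and 5 show that, under (2), the limit holds exactly when $nt_n^{d/2+m-1}\to\infty$. Every instance of the statement of Zhou and Belkin is thus either proved or disproved.

The correction leaves their main use of the limit intact. The smallest order with $2m>d$ is $\lfloor d/2\rfloor+1$, which lies in the valid range for every $\alpha>0$. Any larger order is valid once $\alpha>m-d/2-3$, so higher orders call for a bandwidth that shrinks more slowly.

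Like the original theorem, these results concern a fixed function. Convergence of the minimizers of the learning problem is a separate question, studied by Weihs and Thorpe (2023).
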